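# Redundant Dictionaries of Connected Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

A dictionary for approximating images should be large, its elements should resemble features of images, and any $B$ of them should be nearly orthonormal, so that good $B$-term representations can be found. Gilbert, Muthukrishnan and Strauss exhibited two large dictionaries with the last property, one from combinatorial designs and one of *segmentlets*. Both consist of graphs of functions on the pixel grid, and in both the typical element is a scatter of disconnected dots. We ask how large such a dictionary can be if every element must be in one piece.

We determine the answer up to a constant factor in the exponent, for every $B$. On an image of $N$ pixels, the largest dictionary of unbroken function graphs has size
$$\exp\Theta\Big(\log N+\frac{\sqrt N}{B\log B}\Big),$$
and the largest dictionary of arbitrary connected shapes has size
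$$\exp\Theta\Big(\log N+\frac{N}{B^2\sqrt{\log B}}\Big).$$
The upper bounds apply in particular to dictionaries of small coherence. They come from showing that every curve has many nearly straight pieces that can be described in few bits. The technical core of the lower bounds is a random curve whose inner product with every fixed image has Gaussian tails.

## 1 Introduction

**1.1 Background.** Given a signal $\mathbf A\in\mathbb R^N$ and a dictionary $\mathcal D$ of unit vectors, or *atoms*, one seeks a combination of $B$ atoms close to $\mathbf A$. Gilbert, Muthukrishnan and Strauss [11] showed that a greedy method does this near-optimally when the *coherence* $\mu$, the largest absolute inner product of two distinct atoms, is small. Their analysis begins by observing that any $B$ atoms are nearly orthonormal when $\mu B$ is small.

That consequence is now called the restricted isometry property [5], and we call such a dictionary *$B$-stable*. Stability alone supports greedy approximation. If it holds with a small enough distortion at a large enough constant multiple of $B$, then $O(B)$ steps of orthogonal matching pursuit come within a constant factor of the best $B$-term error [8, 19].

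For images, the simplest atoms are normalized characteristic functions of sets of pixels. A minimal requirement for such a set to depict a contour or an object is that it be connected. The subject of this paper is the price of that requirement.

**1.2 State of the Art.** Let the image have side $n=\sqrt N$. The Nisan–Wigderson dictionary [11, 16] consists of the graphs of low-degree polynomials over a field with $n$ elements. It is exponentially large, but its graphs jump from column to column. The segmentlet dictionary of [11] has size $N^{3/2}/B^6$. It keeps one or two pixels per column from segments of integer slope, so all but the shallowest segments fall apart. Beamlets [10] are connected, but there are only $O(N\log N)$ of them, and two of them can overlap heavily.

On the negative side, Chandar [6] and Nelson and Nguyễn [15] limit stable dictionaries with binary or sparse atoms. Combined with a count of connected sets, such arguments give $\log|\mathcal D|=O(\log N+\sqrt N/B)$ for unbroken graphs and $O(\log N+N/B^2)$ for connected shapes. These bounds use no planar geometry.

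Connectivity has also been studied as a constraint on the rows of a testing matrix [7], whereas we constrain the columns. Families of lattice paths with few common steps have been studied as a finite extremal problem [18]. To our knowledge, the question considered here has not been posed before.

**1.3 Unpredictable Paths.** The closest earlier constructions come from percolation theory. Benjamini, Pemantle and Peres [4] built random paths whose future positions are hard to guess. Häggström and Mossel [12] improved them by adding a random drift at every dyadic scale, and Hoffman [13] showed that their predictability bound is sharp.

In the finite form of [2, Lemmas 2.3 and 2.4], the overlap of such a path with any fixed path has an exponential tail on the scale $\log^2 n$. A union bound then gives $\exp\Omega(\mu\sqrt N/\log^2N)$ paths of coherence $\mu$, provided the exponent exceeds $\log N$.

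This route controls atoms two at a time and leaves a gap of $\log^2N$ in the exponent. It also gains nothing from the freedom of a general curve to turn.

**1.4 Our Contributions.** Call the graph of a function that moves by at most one pixel per column an *edge*, and call any connected set of pixels a *shape*.

- The largest $B$-stable dictionary of edges has $\log|\mathcal D|=\Theta(\log N+\sqrt N/(B\log B))$.
- The largest $B$-stable dictionary of shapes with at most $s$ pixels each has
$$\log|\mathcal D|=\Theta\Big(\log N+\frac{\min(s,N/B)}{B\sqrt{\log B}}\Big).$$

Taking $s=\sqrt N$ shows that general shapes gain a factor $\sqrt{\log B}$ in the main term over edges with the same number of pixels. Both results are proved in §2. Consequences for coherence and for the dictionaries of [11] appear in §3.

**1.5 Technical Overview.** Consider a curve that deviates from a straight line by a relative amount $\sigma$ at each of $K\approx\log B$ scales. The changes in slope can add up, so an edge can afford $\sigma\approx1/K$. The changes in length are of second order, so a free curve can afford $\sigma\approx1/\sqrt K$. In both cases we show that curves of $s$ pixels support a dictionary with $\log|\mathcal D|\approx\sigma s/B$, and no larger.

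Several ingredients are borrowed. Randomizing at every scale follows [4, 12], and bending by square-summable angles is the classical snowflake construction (see [9]). Lemma 2.1 is a standard decoupling argument [1, 17]. The flatness estimates adapt Jones's $\beta$-numbers [14] and the extremal-slope method for Lipschitz functions (see [3]). Grouping atoms by type follows [15]. The new steps are the tail inequality of Lemma 2.4 and the short descriptions of Lemma 2.6.

## 2 Dictionaries of Connected Atoms

Pixels are the points of $\{1,\dots,n\}^2$, and two pixels are adjacent if their $\ell^\infty$ distance is 1. A nonempty set $S$ of pixels gives the atom $\phi_S=\chi_S/\sqrt{|S|}$. We do not require a dictionary to span $\mathbb R^N$.

Fix $0<\delta<1$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The constants in Theorem 2.1 may depend on $\delta$.

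### 2.1 Stable Dictionaries

**DEFINITION 2.1.** *A dictionary $\{\phi_i\}$ is* $B$-stable *if, for every $x$ with at most $B$ nonzero entries,*
$$(1-\delta)\|x\|^2\le\Big\|\sum_i x_i\phi_i\Big\|^2\le(1+\delta)\|x\|^2 .$$
*A* shape *is a nonempty connected set of pixels. An* edge *is a set of pixels $\{(t,f(t)):1\le t\le n\}$ with $|f(t+1)-f(t)|\le1$ for all $t<n$.*

Our upper bounds use only one consequence of stability. If $S_1,\dots,S_B$ are distinct members with $r$ pixels each, then
$$\sum_{i,j}|S_i\cap S_j|=\Big\|\sum_i\chi_{S_i}\Big\|^2\le 2Br.\tag{2.1}$$
Our lower bounds use the following lemma.

**LEMMA 2.1.** *Let $a,b>0$, and let $\phi$ be a random unit vector such that $\mathbb E e^{\lambda|\langle u,\phi\rangle|}\le e^{\lambda a+\lambda^2b^2}$ for all unit vectors $u$ and all $\lambda\ge0$. Suppose*
$$\eta:=\sqrt B\,\big(a+2b\sqrt{\ln(30M)}\big)\le\delta/6 .$$
*Then, with positive probability, $M$ independent copies of $\phi$ are distinct and form a $B$-stable dictionary $(B\ge2)$.*

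*Proof.* Let $\Phi$ have the copies as columns. Let $\delta_*$ be the maximum of $|\,\|\Phi z\|^2-1|$ over unit vectors $z$ with at most $B$ nonzero entries.

Fix disjoint index sets $\Lambda,\Lambda'$ of total size at most $B$, and unit vectors $x,y$ supported on them. Condition on the columns in $\Lambda'$ and write $\Phi y=\|\Phi y\|u$ with $u$ a unit vector. By independence, $Z=\sum_{i\in\Lambda}|x_i|\,|\langle u,\phi_i\rangle|$ satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda a\sqrt B+\lambda^2b^2}$. Markov's inequality gives $\Pr(Z>\eta)\le(30M)^{-B}$.

There are at most $(3M)^B$ pairs $(\Lambda,\Lambda')$. For each, take $\frac14$-nets of the two unit spheres, with at most $9^B$ pairs of net points. With positive probability, every such pair satisfies
$$|\langle\Phi x,\Phi y\rangle|\le\eta\|\Phi y\|\le\eta\sqrt{1+\delta_*}.$$
The bound $2\eta\sqrt{1+\delta_*}$ then holds for all unit $x,y$ with such supports.

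Now split a unit vector $z$ with at most $B$ nonzero entries as $x+y$, assigning each coordinate by a fair coin. Then $\|\Phi z\|^2-1=4\,\mathbb E\langle\Phi x,\Phi y\rangle$ and $\|x\|\|y\|\le\frac12$. Hence $\delta_*\le4\eta\sqrt{1+\delta_*}$, which forces $\delta_*\le\delta$. Since $\delta<1$, the columns are distinct. ∎

### 2.2 Overall Argument

For the lower bounds, we construct a random set of about $s$ pixels that satisfies Lemma 2.1 with $a^2$ a small multiple of $1/B$ and $b^2\approx1/(\sigma s)$. This allows $\log M\approx\sigma s/B$.

For the upper bounds, we give each path of $2^K$ steps a description of $O(K)$ bits. Paths with the same start and description overlap in $\Omega(K/\sigma)$ pixels on average. By (2.1), fewer than $B$ atoms can then agree on a suitable description of $O(\log N+\sigma s/B)$ bits.

### 2.3 Details

**2.3.1 A Random Curve.** Identify the plane with $\mathbb C$. Fix an integer $K\ge2$ and $0<\sigma\le c_0/\sqrt K$, where $c_0$ is a sufficiently small absolute constant. Put $H=\sigma2^K$.

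Let $\psi(u)=(1-u^2)^3$ for $|u|\le1$ and $\psi(u)=0$ otherwise. Put $\psi_{j,k}(t)=2^j\psi(2^{-j}t-k)$. For $1\le j\le K$ and $k\in\mathbb Z$, let the variables $\zeta_{j,k}$ be independent and uniform on the rectangle
$$Q=\{z:\ |\mathrm{Re}\,z|\le\sigma^2,\ |\mathrm{Im}\,z|\le\sigma\}.$$
We call $j$ the *level* of $\zeta_{j,k}$. Define complex-linear operators on functions $h:\mathbb R\to\mathbb C$ by
$$(\mathcal R_jh)(t)=h(t)+\sum_k\zeta_{j,k}\,h'(2^jk)\,\psi_{j,k}(t).$$
Start with $\gamma_K(t)=t$, and put $\gamma_{j-1}=\mathcal R_j\gamma_j$ for $j=K,\dots,1$. Level $j$ thus moves the curve by about $\sigma2^j$ sideways and $\sigma^22^j$ along itself. Let $\mathcal F_j$ be generated by the variables of levels greater than $j$, so that $\mathcal F_j$ determines $\gamma_j$.

**LEMMA 2.2.** *For every outcome, all $0\le i\le j\le K$ and all real $t,t'$:*

1. *$\frac12\le|\gamma_j'|\le2$, $\ |\gamma_j''|\le C\sigma2^{-j}$, and $|\gamma_i'-\gamma_j'|\le C\sigma(j-i)$.*
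2. *$\gamma_0(t)-\gamma_j(t)\in C2^j\gamma_j'(t)\,Q$. In particular, $|\gamma_0-\gamma_j|\le C\sigma2^j$.*
3. *$|\gamma_0(t)-\gamma_0(t')|\ge|t-t'|/4$.*

*Proof.* We prove the first statement by downward induction. Suppose $|\gamma_l'|\le2$ for all $l\ge j$. At most two bumps of a level are nonzero at any point. So for $l\ge j$, the first derivative of $\gamma_{l-1}-\gamma_l$ is at most $C\sigma$ in modulus, and the second is at most $C\sigma2^{-l}$. Summing gives the bounds on $\gamma''$ and on differences of $\gamma'$, down to index $j-1$.

It follows that $\gamma_l'(2^lk)=\gamma_l'(t)+O(\sigma)$ on the support of $\psi_{l,k}$. Therefore
$$\gamma_{l-1}'(t)=\gamma_l'(t)(1+\xi)+O(\sigma^2),\qquad \xi=\sum_k\zeta_{l,k}\psi_{l,k}'(t)\in CQ .$$
Since $|1+\xi|=1+O(\sigma^2)$, each level changes the speed by $O(\sigma^2)$. The total change is $O(K\sigma^2)=O(c_0^2)$, which is at most $\frac12$. This closes the induction.

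For the second statement, let $l\le j$ and $\psi_{l,k}(t)\ne0$. Then $\gamma_l'(2^lk)/\gamma_j'(t)=1+O(\sigma(j-l+1))$. The rectangle $Q$ is convex and symmetric, and it contains the disc of radius $\sigma^2$. Hence
$$\gamma_{l-1}(t)-\gamma_l(t)\in C2^l(j-l+1)\,\gamma_j'(t)\,Q .$$
Now sum over $1\le l\le j$.

For the third statement, let $d=|t-t'|$. Take the least $j\in[0,K]$ with $2^j\ge d$, or $j=K$ if there is none. The first statement, or the formula for $\gamma_K$, gives $|\gamma_j(t)-\gamma_j(t')|\ge d/2-C\sigma d$. Either $j=0$ or $2^j\le2d$, so $|\gamma_0-\gamma_j|\le C\sigma d$. ∎

Next we show that, given the coarse levels, the curve spreads evenly over a tube.

**LEMMA 2.3.** *Let $1\le j\le K$, let $J$ be an interval of length at most $2^{j+3}$, and let $w\ge0$ be a measurable function on the plane. Then*
$$\mathbb E\Big[\int_Jw(\gamma_0(t))\,dt\ \Big|\ \mathcal F_j\Big]\le\frac C{\sigma2^j}\int_Uw,$$
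*where $U$ is the $C\sigma2^j$-neighborhood of $\gamma_j(J)$.*

*Proof.* Fix $t$, and choose $k$ with $|2^{-j}t-k|\le\frac12$, so that $\psi_{j,k}(t)\ge0.4\cdot2^j$. Condition on all variables except $\zeta_{j,k}$. By linearity,
$$\gamma_0(t)=z_0+\zeta_{j,k}\,\gamma_j'(2^jk)\,h_0(t),\tag{2.2}$$
where $z_0$ is fixed, $h_{j-1}=\psi_{j,k}$, and $h_{l-1}=\mathcal R_lh_l$ for $l<j$. In the supremum norm,
$$\|h_{l-1}'\|\le(1+C\sigma)\|h_l'\|\le\tfrac32\|h_l'\|,\qquad\|h_{l-1}-h_l\|\le C\sigma2^l\|h_l'\|.$$
Thus $\|h_0-\psi_{j,k}\|\le C\sigma\sum_{l<j}2^l(3/2)^{j-l}\le C\sigma2^j$, and so $|h_0(t)|\ge2^j/4$.

The area of $Q$ is $4\sigma^3$. By (2.2), the density of $\gamma_0(t)$ is at most $C\sigma^{-3}4^{-j}$. After averaging, the same bound holds given only $\mathcal F_j$. By Lemma 2.2, this density vanishes outside the box
$$Q_t=\gamma_j(t)+C2^j\gamma_j'(t)\,Q\subseteq U .$$

Suppose $Q_t$ and $Q_{t'}$ meet, with $t,t'\in J$. Throughout $J$ we have $\gamma_j'/\gamma_j'(t)=1+O(\sigma)$. Consider the real part of $(\gamma_j(t')-\gamma_j(t))/\gamma_j'(t)$. Its absolute value is at least $|t-t'|/2$, and it is at most $C\sigma^22^j$ because the boxes meet. Hence each point of the plane lies in $Q_t$ for a set of $t\in J$ of measure at most $C\sigma^22^j$. Integrating the density over $t$ gives the result. ∎

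The following is our main estimate. The coefficient of $\|w\|^2$ is what a single level would contribute, although there are $K$ levels.

**LEMMA 2.4.** *Let $I$ be a bounded interval of length at least $H$, and let $w\ge0$ have $L^2$ norm $\|w\|$. Put $X=\int_Iw(\gamma_0(t))\,dt$ and $Y=\mathbb E[X\mid\mathcal F_1]$. Then*
$$\mathbb Ee^{Y}\le\exp\Big(C\|w\|\sqrt{|I|/H}+C\|w\|^2/\sigma\Big).$$

*Proof.* First consider the mean. Cut $I$ into equal intervals of length between $H$ and $2^K$, and apply Lemma 2.3 with $j=K$ to each. The resulting tubes have bounded overlap and total area at most $CH|I|$. By the Cauchy–Schwarz inequality, $\mathbb EY\le C\|w\|\sqrt{|I|/H}$.

The operator $\mathcal R_l$ enlarges supports by at most $2^l$. So, within $I$, the variable $\zeta_{j,k}$ affects the curves only on
$$J_{j,k}=I\cap[2^j(k-2),\,2^j(k+2)].$$
Reveal the finitely many variables with $j\ge2$ and $J_{j,k}\ne\emptyset$ one at a time, in decreasing order of level. The conditional expectations of $X$ form a martingale from $\mathbb EY$ to $Y$.

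At the step $(j,k)$, only the integral over $J_{j,k}$ contributes to the increment. Apply Lemma 2.3 at level $j-1$, and recall that $|\gamma_{j-1}-\gamma_j|\le C\sigma2^j$. Both before and after the step, the conditional expectation of that integral lies between $0$ and
$$b_{j,k}=C\langle w,g_{j,k}\rangle,\qquad g_{j,k}=\frac{\chi_{U_{j,k}}}{\sigma2^j},$$
where $U_{j,k}$ is the $C\sigma2^j$-neighborhood of $\gamma_j(J_{j,k})$. Thus the increment has modulus at most $b_{j,k}$, a quantity known before the step. We claim that, for every outcome,
$$\sum_{j,k}b_{j,k}^2\le C\|w\|^2/\sigma.\tag{2.3}$$

It suffices to bound the operator norm of the Gram matrix of the $g_{j,k}$ by $C/\sigma$. The area of $U_{j,k}$ is at most $C\sigma4^j$. So if $|j-j'|=m$, then
$$\langle g_{j,k},g_{j',k'}\rangle\le C2^{-m}/\sigma .$$
By statements 2 and 3 of Lemma 2.2, this entry vanishes unless $|2^jk-2^{j'}k'|\le C2^{\max(j,j')}$. Row $(j,k)$ therefore has at most $C2^m$ nonzero entries at level $j-m$, and at most $C$ at level $j+m$. Consequently
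$$\sum_{j',k'}\langle g_{j,k},g_{j',k'}\rangle\,2^{j'/2}\le\frac C\sigma\sum_{m\ge0}\big(2^{(j-m)/2}+2^{-m}2^{(j+m)/2}\big)\le\frac C\sigma\,2^{j/2}.$$
Schur's test gives the norm bound, and (2.3) follows.

Finally, Hoeffding's lemma applied at each step gives $\mathbb E\exp\big(Y-\mathbb EY-\frac12\sum b_{j,k}^2\big)\le1$. Combine this with (2.3) and the bound on the mean. ∎

**COROLLARY 2.1.** *Let $T$ be an integer with $2\le H\le T$. There is a random arc that crosses the rectangle $[1,T]\times[-CH,CH]$ from left to right, with the following properties. Let $S$ be the set of lattice points whose centered closed unit squares meet the arc.*

1. *$S$ is connected, lies in the rectangle, meets every column, and has at most $CT$ points.*
2. *For every $u\ge0$ on the lattice,*
$$\mathbb Ee^{\langle u,\chi_S\rangle}\le\exp\big(C\|u\|\sqrt{T/H}+C\|u\|^2/\sigma\big).$$
3. *If $\sigma\le c_0/K$, then $S$ contains the graph of an integer function $f$ on $\{1,\dots,T\}$ with $|f(t+1)-f(t)|\le1$.*

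*Proof.* By Lemma 2.2, $|\gamma_1(t)-t|\le CH$. Take a subarc of $\gamma_1$ that runs from real part $1$ to real part $T$ and stays between them. Its parameters, together with their unit neighborhoods, lie in a fixed interval $I$ of length between $T$ and $CT$. Its speed is at most 2. This gives the first statement.

Put $w(z)=\sum_{p:\,|p-z|\le3}u(p)$, so that $\|w\|\le C\|u\|$. For each $p\in S$, the curve $\gamma_0$ stays within distance 3 of $p$ on a subinterval of $I$ of length 1. Hence $\langle u,\chi_S\rangle\le X$. Since $\mathcal F_1$ determines $S$, we also have $\langle u,\chi_S\rangle\le Y$, and Lemma 2.4 applies.

If $\sigma\le c_0/K$, then $|\gamma_1'-1|\le Cc_0\le\frac12$. The arc is then the graph of a function $g$ with $|g'|\le1$, and we take $f(t)=\lfloor g(t)+\frac12\rfloor$. ∎

**2.3.2 Flat Pieces.** We turn to the upper bounds. Here $K$ is a sufficiently large integer and $L=2^K$. A *path* is a sequence $p(0),\dots,p(L)$ of distinct pixels, with consecutive ones adjacent. We extend $p$ linearly to $[0,L]$.

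For a dyadic interval $I=[a,b]\subseteq[0,L]$ of length at least 1, define its velocity and its deviation from a straight line by
$$v_I=\frac{p(b)-p(a)}{|I|},\qquad\beta_I=\max_{t\in I}\frac{|p(t)-p(a)-(t-a)v_I|}{|I|}.$$
A *chain* is a sequence of dyadic intervals $I_K\supset\dots\supset I_0$ with $|I_j|=2^j$.

**LEMMA 2.5.** *Let $\sigma=C_1/\sqrt K$ for general paths, where $C_1$ is a suitable absolute constant, and let $\sigma=8/K$ for left-to-right paths along an edge. Every path has a chain and a set $G\subseteq\{1,\dots,K\}$ such that:*

1. *$|G|\ge K/2$, and $\beta_{I_j}\le\sigma$ for all $j\in G$.*
2. *The sequence $(v_{I_j})_{j\in G}$ has total variation at most $\sigma K$.*

*Proof.* First consider a general path. For $|I|\ge2$, let $\Delta_I=|v_{I'}-v_I|$, where $I'$ is either half of $I$. The mean of $|v_{I'}|^2$ over the two halves is $|v_I|^2+\Delta_I^2$. All velocities have length at most $\sqrt2$, so telescoping gives $\sum_I|I|\Delta_I^2\le2L$.

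Let $\mathcal J_m(I)$ be the set of dyadic subintervals of $I$ of length $2^{-m}|I|\ge2$. Comparing successive piecewise linear interpolants of $p$, and then using the Cauchy–Schwarz inequality, we get
$$\beta_I\le\sum_{m\ge0}2^{-m}\max_{J\in\mathcal J_m(I)}\Delta_J,\qquad\beta_I^2\le C\sum_{m\ge0}2^{-3m/2}\sum_{J\in\mathcal J_m(I)}\Delta_J^2 .$$
Hence $\sum_I|I|\beta_I^2\le C\sum_J|J|\Delta_J^2\sum_m2^{-m/2}\le CL$.

A uniformly random chain contains $I$ with probability $|I|/L$. So some chain has $\sum_j\beta_{I_j}^2\le C$. At least half of the indices $1,\dots,K$ then have $\beta_{I_j}^2\le2C/K$. Since $\Delta_I\le2\beta_I$, the velocities along the whole chain have total variation at most $2\sqrt{CK}$. This proves the general case.

Now consider a path along an edge, with height function $f$. Let $y_I\in[-1,1]$ be the slope of $f$ over $I$, and put $\theta=4/K$. Call $I$ *flat* if every dyadic $J\subset I$ of length $2^{-m}|I|\ge1$ has $y_J\le y_I+\theta m$.

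Suppose $I=[a,b]$ is flat and $t$ is an integer inside it. Then $[a,t]$ is a union of dyadic intervals of distinct lengths, so
$$f(t)-f(a)-(t-a)y_I\le\theta|I|\sum_{m\ge1}m2^{-m}=2\theta|I| .$$
The same argument on $[t,b]$ bounds the left side from below by $-2\theta|I|$. Thus $\beta_I\le2\theta=\sigma$.

Descend from $[0,L]$ to an interval of length 1 as follows. If the current interval is flat, record it and pass to the half with the larger slope. Otherwise, jump to a subinterval that violates flatness. The slope never decreases, and a jump of $m$ levels raises it by more than $\theta m$. The jumps therefore account for at most $2/\theta=K/2$ levels. At least $K/2$ intervals are recorded, and their slopes have total variation at most 2. ∎

**LEMMA 2.6.** *With $\sigma$ as in Lemma 2.5, each path can be assigned one of $2^{CK}$* descriptions *so that the following holds. Suppose that $B$ members of a $B$-stable dictionary have $r$ pixels each, and that each contains $m$ disjoint paths. If the lists of starting pixels and descriptions are the same for all $B$ members, then*
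$$m\le C_2\,\frac{\sigma r}{BK},$$
*where $C_2$ is an absolute constant.*

*Proof.* Take the chain and the set $G$ from Lemma 2.5, and let $t_*$ be the left endpoint of $I_0$. The description consists of $I_0$, $G$, the vector $p(t_*)-p(0)$, and the roundings $\tilde v_j$ of $v_{I_j}$ to $\sigma\mathbb Z^2$ for $j\in G$.

The first three items have $2^{O(K)}$ possible values, and the first rounded velocity has $O(K^2)$. The successive differences of the $\tilde v_j/\sigma$ form a list of at most $2K$ integers whose absolute values sum to $O(K)$. There are $2^{O(K)}$ such lists. This bounds the number of descriptions.

Keep the indices $j\in G$ with $\sigma2^j\ge1$. There are at least $K/4$ of them. For each, let $P_j$ consist of the pixels $p(t)$ with $t$ an integer in $I_j\setminus I_{j-1}$. These pieces are disjoint, and $|P_j|=2^{j-1}$. For $t\in I_j$,
$$|p(t)-p(t_*)-(t-t_*)\tilde v_j|\le3\sigma2^j .$$
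So $P_j$ lies in a set of at most $C\sigma4^j$ pixels that is determined by $p(0)$ and the description.

Fix one of the $m$ paths and one index $j$, and let $P^{(1)},\dots,P^{(B)}$ be the corresponding pieces of the $B$ members. By the Cauchy–Schwarz inequality,
$$\sum_{i,i'}|P^{(i)}\cap P^{(i')}|\ge\frac{(B2^{j-1})^2}{C\sigma4^j}\ge\frac{cB^2}\sigma .$$
Within each member, all the pieces are disjoint. We may therefore sum over paths and indices, and (2.1) gives $cmKB^2/\sigma\le2Br$. ∎

**2.3.3 Putting the Bounds Together.**

**THEOREM 2.1.** *Let $2\le B\le N$ and $1\le s\le N$. Let $M_{\rm edge}$ be the largest size of a $B$-stable dictionary of edges. Let $M_{\rm shape}$ be the largest size of a $B$-stable dictionary of shapes with at most $s$ pixels each. Then, with constants depending only on $\delta$,*
$$\log M_{\rm edge}=\Theta\Big(\log N+\frac{\sqrt N}{B\log B}\Big),\qquad\log M_{\rm shape}=\Theta\Big(\log N+\frac{\min(s,N/B)}{B\sqrt{\log B}}\Big).$$

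*Proof.* We begin with the lower bounds. Horizontal lines give $M_{\rm edge}\ge n$, and single pixels give $M_{\rm shape}\ge N$. So we may assume that the second term in the relevant bound exceeds a large constant depending on $\delta$.

In §2.3.1, take $\sigma=c_0/K$ for edges and $\sigma=c_0/\sqrt K$ for shapes. Choose the least $K$ for which $H=\sigma2^K$ is at least a large multiple of $B/\delta^2$. Then $H=\Theta(B)$ and $K=\Theta(\log B)$. By our assumption, a strip of height $CH$ fits in the image.

For edges, take $T=n$ and use the edge contained in $S$. Corollary 2.1 verifies the hypothesis of Lemma 2.1 with $a=C/\sqrt H$ and $b^2=C/(\sigma n)$. The choice of $H$ gives $a\sqrt B\le\delta/12$. We may therefore take $\log M=\Omega(\sigma n/B)$.

For shapes, let $\ell$ be a sufficiently small constant multiple of $\min(s,N/B)$. If $\ell\le n$, put $q=1$ and $T=\lfloor\ell\rfloor$. Otherwise put $q=\lfloor\ell/n\rfloor$ and $T=n$. In both cases $T\ge H$ and $\ell/2\le qT\le\ell$. Moreover, $q$ disjoint horizontal strips of height $CH$ fit in the image.

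Place an independent copy of $S$ in each strip. If $q>1$, add one more independent copy, transposed so that it runs from the bottom of the image to the top. Its arc crosses all the others. The union is therefore a shape, with at least $qT$ and at most $CqT\le s$ pixels.

Given a unit vector $u$, let $u_i$ be the restriction of $|u|$ to the rectangle containing the $i$th copy. Then $\sum_i\|u_i\|^2\le2$ and $\sum_i\|u_i\|\le2\sqrt q$. Apply Corollary 2.1 to each $\lambda u_i/\sqrt{qT}$ and multiply the bounds. The atom of the union satisfies Lemma 2.1 with $a=C/\sqrt H$ and $b^2=C/(\sigma qT)$. This gives $\log M=\Omega(\sigma\ell/B)$, as required.

We turn to the upper bounds. There are at most $n3^n$ edges. There are at most $N64^r$ shapes with $r$ pixels, since each is traced by a walk around a spanning tree. These counts suffice when $B$ is bounded, so assume that $B$ is large.

Let $L=2^K$ be the largest power of two not exceeding $\sqrt B/10$, and take $\sigma$ as in Lemma 2.5. For members with $r$ pixels, put
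$$m=\Big\lfloor C_2\frac{\sigma r}{BK}\Big\rfloor+1\le\frac rB+1 .$$

For edges, $r=n$ and $m(L+1)\le n$. Use the paths over the first $m$ blocks of $L+1$ columns. Their starting pixels have at most $n(2L+3)^m$ possible values. By Lemma 2.6, fewer than $B$ edges share both starts and descriptions. Hence
$$\log M_{\rm edge}\le\log(Bn)+O(Km)=O(\log N+\sigma n/B).$$

For shapes, we count the members of each size $r$ separately. If $r>2N/B$, there are fewer than $B$ of them, since otherwise the left side of (2.1) would be at least $(Br)^2/N>2Br$. If $r<B/2$, fewer than $B$ of them contain any given pixel, since $B^2>2Br$. There are then at most $BN$ in all.

Now suppose $B/2\le r\le\min(s,2N/B)$, and measure distances in $\ell^\infty$. In a member $S$, choose a maximal set $Z$ of pixels at mutual distances greater than $2L$. Every pixel of $S$ is within $2L$ of $Z$, so
$$|Z|\ge r/(4L+1)^2\ge4r/B\ge m .$$
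Because $S$ is connected, joining the points of $Z$ at distance at most $4L+1$ gives a connected graph. Choose a subtree of it with $m$ vertices. A walk around the subtree shows that its vertex set has at most $N(8L+3)^{4m}$ possible values.

Since $r>(2L+1)^2$, each of these vertices starts a path of $L$ steps in $S$. The paths are disjoint, because their starts are more than $2L$ apart. By Lemma 2.6, there are at most $BN2^{O(Km)}$ members of size $r$. Summing over $r$ gives
$$\log M_{\rm shape}=O\big(\log N+\sigma\min(s,N/B)/B\big).\qquad∎$$

Replacing $B$ by a constant multiple changes only the constants in Theorem 2.1. Dictionaries of these sizes therefore also admit the greedy approximation guarantee recalled in §1.1.

## 3 Special Dictionaries

**3.1 Small Coherence.** By Gershgorin's theorem, a dictionary of coherence $\mu$ is $B$-stable with $\delta=\frac12$ and $B=\lfloor1/(2\mu)\rfloor$. This gives the following.

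**COROLLARY 3.1.** *Let $\mathcal D$ have coherence at most $\mu$, where $1/N\le\mu\le1/4$. Then*
$$\log|\mathcal D|=O\Big(\log N+\frac{\mu\sqrt N}{\log(1/\mu)}\Big)\quad\text{for edges},\qquad\log|\mathcal D|=O\Big(\log N+\frac{\mu^2N}{\sqrt{\log(1/\mu)}}\Big)\quad\text{for shapes}.$$

For comparison, when $\mu^2N$ is large, random sets of density $\mu/4$ give coherence $\mu$ and size $\exp\Omega(\mu^2N)$ by Chernoff's bound. No choice of connected sets attains that exponent uniformly as $\mu\to0$.

**3.2 Combinatorial Designs.** Let $n$ be a prime power, and allow the graphs of arbitrary functions. Polynomials of degree at most $\delta n/B$ have coherence at most $\delta/B$. They form a $B$-stable dictionary of size $n^{\lfloor\delta n/B\rfloor+1}$.

Conversely, (2.1) shows that fewer than $B$ graphs can agree on the first $\lfloor2n/B\rfloor+1$ columns. So the Nisan–Wigderson dictionary is optimal among function graphs, with
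$$\log|\mathcal D|=\Theta\big(\log N+\sqrt N\log N/B\big).$$
By Theorem 2.1, forbidding jumps divides the main term by $\Theta(\log N\log B)$.

**3.3 Segmentlets.** A segmentlet of horizontal extent $p$ starts on a grid of spacing $p$ and has integer slope. Only boundedly many slopes give connected sets, so only $O(N/p^2)$ segmentlets are connected. The redundancy of that dictionary comes entirely from its broken members.

Theorem 2.1 shows that breaking is unnecessary if the atoms may bend. Stable dictionaries of edges of superpolynomial size exist if and only if $B=o(\sqrt N/\log^2N)$. For shapes, they exist if and only if $B=o(\sqrt N/\log^{3/4}N)$.

## 4 Concluding Remarks

We have determined how many edges, and how many connected shapes, a dictionary can hold while every $B$ of them remain nearly orthonormal. Two problems are left open.

The first concerns pairwise coherence. Lemma 2.1 proves stability directly and does not give coherence $O(1/B)$. We have therefore not shown that Corollary 3.1 is tight.

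The second is algorithmic. Our dictionaries are random, and the greedy algorithms that apply to them scan every atom. It would be valuable to have an explicit dictionary of connected atoms, of nearly the size in Theorem 2.1, over which good representations can be found in time polynomial in $N$.

## References

[1] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constructive Approximation*, 34, 2011.

[2] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36:1726–1757, 2008.

[3] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geometric and Functional Analysis*, 9, 1999.

[4] I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 26, 1998.

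[5] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51, 2005.

[6] V. Chandar. A negative result concerning explicit matrices with the restricted isometry property. Manuscript, 2008.

[7] M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama. Graph-constrained group testing. *IEEE Trans. Inform. Theory*, 58, 2012.

[8] A. Cohen, W. Dahmen, and R. DeVore. Orthogonal matching pursuit under the restricted isometry property. *Constructive Approximation*, 45, 2017.

[9] G. David and T. Toro. Reifenberg flat metric spaces, snowballs, and embeddings. *Mathematische Annalen*, 315, 1999.

[10] D. L. Donoho and X. Huo. Beamlet pyramids. In *Proceedings of SPIE*, volume 4119, 2000.

[11] A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss. Approximation of functions over redundant dictionaries using coherence. In *Proceedings of ACM-SIAM SODA*, 2003.

[12] O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability*, 26, 1998.

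[13] C. Hoffman. Unpredictable nearest neighbor processes. *Annals of Probability*, 26, 1998.

[14] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

[15] J. Nelson and H. L. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. In *Proceedings of ACM STOC*, 2013.

[16] N. Nisan and A. Wigderson. Hardness vs. randomness. *J. Comput. System Sci.*, 49:149–167, 1994.

[17] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[18] E. J. Yager and M. Engstrom. $k$-distinct lattice paths. *Rose-Hulman Undergraduate Mathematics Journal*, 24(2), Article 6, 2023.

[19] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 57, 2011.
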